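\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\auc}{AUC}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A sharp dependence threshold for the approximate propriety of rank scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When $n$ binary outcomes are independent, ranking them by probability is
  optimal for the empirical Area Under the Curve (AUC), and for every other
  score that increases with the ROC curve. Under dependence a dishonest ranking
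  can do better. We determine how much dependence can be tolerated. If the
  matrix of conditional log odds ratios has spectral norm at most $\delta$, then
  the largest gain from dishonesty, over all such scores with values in $[0,1]$
  and all marginal probabilities, is of exact order
  $\min\{1,\delta\sqrt{\log n}\}$. For an arbitrary increasing utility of the
  AUC, with marginals bounded away from 0 and 1, the order is $\delta$. A bound
  on correlations suffices for the expected AUC, for which we also give the
  sharp rate, but it gives no protection once the utility is nonlinear.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Forecasts of a collection of binary outcomes are often judged only by the order
in which they place the outcomes. The usual summaries include the area under the
receiver operating characteristic (ROC) curve, partial areas, average precision
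and discounted cumulative gain. All are used in the expectation that the
forecaster's best course is to rank the outcomes by probability. In forecast
evaluation this property is called \emph{propriety}, and in information
retrieval it is known as the \emph{probability ranking principle}
\citep{robertson1977}.

\citet{byrne2016} showed that the empirical AUC is proper for independent
outcomes, but not in general. He pointed out that independence is seldom a
credible description of a forecaster's uncertainty, and that his
counter-examples involve very strong dependence. He therefore asked whether
propriety could be recovered from a bound on correlation, or on some other
measure of dependence. The same question arises for every score that rewards a
higher ROC curve (section~\ref{sec:scoring}). It also arises when the reward is
a nonlinear function of the score, as it is for a risk-averse forecaster, or one
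who is paid for exceeding a fixed benchmark.

This paper answers the question for the whole class. Exact propriety fails
arbitrarily close to independence, so the quantity to study is the largest
expected gain from dishonesty. For the AUC itself, this gain is controlled by
the largest eigenvalue of the correlation matrix
(section~\ref{sec:correlation}). For nonlinear rewards correlation is of no
help: even with pairwise independent outcomes, a dishonest ranking may almost
always beat a benchmark that the honest ranking almost always misses.

The main results (section~\ref{sec:odds}) concern the spectral norm $\delta$ of
the matrix of conditional log odds ratios. For every score in the class, and
whatever the marginal probabilities, the gain is at most a constant times
$\delta\sqrt{\log n}$, and this bound is attained. Honesty is thus
asymptotically optimal over the whole class if and only if
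$\delta\sqrt{\log n}\to0$, while the worst-case gain tends to the full range of
the score if $\delta\sqrt{\log n}\to\infty$. No smoothness of the score is
assumed. The conclusion does not come from closeness in total variation, since
the outcomes can be distinguishable from independent ones as soon as
$\delta\sqrt n\to\infty$. For functions of the AUC alone the logarithm can be
removed when the marginals are not extreme, so that the honest AUC
stochastically dominates that of every other ranking up to an error of order
$\delta$ (section~\ref{sec:auc-law}). Section~\ref{sec:discussion} describes the
limitations of the results.

\section{Scoring of rankings}
\label{sec:scoring}

Let $Y=(Y_1,\ldots,Y_n)$ have distribution $P$ on $\{0,1\}^n$, with marginals
$p_i=\E[Y_i]\in(0,1)$, and let $Q$ be the product distribution with the same
marginals. We write
\begin{equation*}
  v_i=p_i(1-p_i),\qquad V_I=\sum_{i\in I}v_i,\qquad
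  V=\sum_{i=1}^n v_i\le n/4 .
\end{equation*}
The numbers of ones and zeros in $y$ are $n_1(y)$ and $n_0(y)$. The vector
$y^{i\to a}$ is $y$ with its $i$th element set to $a$, and
$D_iF(y)=F(y^{i\to1})-F(y^{i\to0})$. The spectral norm of a matrix is
$\|\cdot\|$, and the $L^k$ norm of a random variable is $\|\cdot\|_k$. The
letters $C$ and $c$ denote positive absolute constants, which may change from
one occurrence to the next.

\subsection{ROC-monotone scoring functions}

A \emph{ranking} is a permutation $\pi$, where $\pi(k)$ is the outcome placed in
position $k$, and position $n$ is the top. We write
$y_\pi=(y_{\pi(1)},\ldots,y_{\pi(n)})$, and call $\pi$ \emph{honest} if
$p_{\pi(1)}\le\cdots\le p_{\pi(n)}$. Any ties in a forecast are taken to be
broken uniformly at random, so it is enough to consider rankings. For the
expected AUC this agrees with giving half credit to ties.

\begin{definition}
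  A function $f:\{0,1\}^n\to[0,1]$ is \emph{ROC-monotone} if
  \begin{equation*}
    f(z^{i\to1,\,j\to0})\le f(z^{i\to0,\,j\to1})
    \quad\text{for all $z$ and all $i<j$}.
  \end{equation*}
  A scoring function is ROC-monotone if it has the form $s(y,\pi)=f(y_\pi)$ for
  such an $f$.
\end{definition}

Equivalently, for a given number of positive outcomes, raising the ROC curve
never lowers the score. The dependence on the number of positive outcomes is
arbitrary. The basic example is
\begin{equation}
  \label{eq:auc}
  \auc(y,\pi)=\frac12+\sum_{i=1}^n\alpha_i(y)
  \Bigl(\pi^{-1}(i)-\frac{n+1}{2}\Bigr),
  \qquad \alpha_i(y)=\frac{y_i}{n_0(y)n_1(y)},
\end{equation}
where $\alpha_i(y)=0$ if all the outcomes are equal. Others are the partial AUC,
average precision, normalised discounted cumulative gain, the Youden index, and
the $F$-measure at a fixed or an optimal cutoff. Any nondecreasing
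$[0,1]$-valued function of one or more of these is again ROC-monotone, so the
class allows for any attitude to risk.

The following is a standard property of such functions, which are a special case
of those studied by \citet{hollander1977}.

\begin{proposition}
  \label{prop:indep}
  Under $Q$, every honest ranking maximises the expectation of every
  ROC-monotone scoring function.
\end{proposition}
\begin{proof}
  Let $Z=Y_\pi$, and suppose that positions $i<j$ hold outcomes with
  probabilities $a>b$. Exchanging them changes the expected score by
  \begin{equation*}
    (a-b)\,\E\bigl[f(Z^{i\to0,\,j\to1})-f(Z^{i\to1,\,j\to0})\bigr]\ge0 .
  \end{equation*}
  A sequence of such exchanges leads to an honest ranking, and all honest
  rankings give $Y_\pi$ the same distribution.
\end{proof}

\subsection{Approximate propriety}

\begin{definition}
  The \emph{propriety gap} of $s$ under $P$ is
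  \begin{equation*}
    \gap(s,P)=\max_\pi\E_P[s(Y,\pi)]-\min_{\pi\text{ honest}}\E_P[s(Y,\pi)] .
  \end{equation*}
\end{definition}

The gap vanishes on a family of distributions exactly when $s$ is proper on that
family for the weak rank functional of \citet{byrne2016}. For the AUC, this does
not happen on any neighbourhood of the independent distributions.

\begin{example}
  \label{exm:exact}
  Take four outcomes with a common marginal $p\ne1/2$. Let $Y_1,Y_2$ have an
  arbitrarily small covariance $\gamma\ne0$, and let $(Y_1,Y_2)$, $Y_3$ and
  $Y_4$ be independent. Then
  \begin{equation*}
    \E[\alpha_1(Y)-\alpha_3(Y)]
    =\E\left[\frac{Y_1-Y_3}{(1+Y_2+Y_4)(3-Y_2-Y_4)}\right]
    =\frac{\gamma(2p-1)}{12}\ne0 .
  \end{equation*}
  Every ranking is honest, yet by \eqref{eq:auc} exchanging outcomes 1 and 3
  changes the expected AUC. The gap is therefore positive.
\end{example}

Equal marginals are used here, and in the later lower bounds, only for
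convenience. By setting each outcome to zero independently, with distinct small
probabilities, any chosen ranking can be made the only honest one. This
preserves pairwise independence, and changes the expected scores and the
measures of dependence used below by arbitrarily little.

\subsection{Relation to earlier work}

Besides independence, \citet{byrne2016} proved that the AUC is proper if
$n_1(Y)$ is constant, or if one of these conditions holds given a latent
variable that does not affect the order of the probabilities.
\citet[Proposition~79]{prati2026} show that it is always proper for $n\le3$, and
can fail for every $n\ge4$. For weighted rank losses, the optimal ranking is
determined by correspondingly weighted marginals \citep{dembczynski2012}. These
results concern exact optimality, and do not bound the gap in terms of the
strength of dependence. The effect of serial dependence on the limiting
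distribution of the Wilcoxon statistic is classical \citep{serfling1968}.

Our main theorem compares $\E_P[f]$ with $\E_Q[f]$. Its first step is the
comparison of conditional probabilities used in Stein's method by
\citet{reinert2019} and \citet{bresler2019}. Their bounds are designed for
functions that change little when one outcome is changed, whereas an
ROC-monotone function can jump from 0 to 1. In place of smoothness we use the
fact that, on a suitable random set of coordinates, the averaged differences
$D_if$ form a monotone sequence. The logarithm then appears for the same reason
that the cone of monotone sequences has statistical dimension of order $\log n$
\citep{amelunxen2014}.

\section{Bounds on correlation}
\label{sec:correlation}

For the expected AUC, correlations are enough.

\begin{theorem}
  \label{thm:correlation}
  Let $\lambda$ be the largest eigenvalue of the correlation matrix of $Y$, and
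  let $m=\min\{\E[n_0(Y)],\E[n_1(Y)]\}$. Then $\gap(\auc,P)\le2\lambda/m$.
\end{theorem}
\begin{proof}
  Let $\pi$ be any ranking and $\pi_*$ an honest one. Put
  \begin{equation*}
    A=\auc(Y,\pi)-\auc(Y,\pi_*),\qquad
    B=\sum_{i=1}^n\bigl(\pi^{-1}(i)-\pi_*^{-1}(i)\bigr)Y_i .
  \end{equation*}
  Then $|A|\le1$, and $An_0n_1=B$, including when all the outcomes are equal.
  The rearrangement inequality gives $\E[B]\le0$. Let $\mu=\E[n_1]$,
  $\kappa=\mu(n-\mu)$ and
  \begin{equation*}
    \chi=1-\frac{n_0n_1}{\kappa}=\frac{(n_1-\mu)(n_1+\mu-n)}{\kappa},
  \end{equation*}
  so that $\E[\chi]=\Var(n_1)/\kappa\ge0$ and $|\chi|\le|n_1-\mu|/m$. Since
  $A(1-\chi)=B/\kappa$, we have $A=B(1+\chi)/\kappa+A\chi^2$, and hence
  \begin{equation*}
    \E[A]\le\Cov(B,\chi)/\kappa+\E[\chi^2].
  \end{equation*}
  Now $\Var(B)\le\lambda n^2V$, $\E[\chi^2]\le\lambda V/m^2$, and
  $V\le\kappa/n\le m$. Each of the two terms is therefore at most $\lambda/m$.
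\end{proof}

In particular, if no correlation exceeds $\rho$ in absolute value, the gap is at
most $2(1+n\rho)/m$. The order $\lambda/m$ cannot be improved.

\begin{example}
  Let $n$ be large and even, and $1/n\le\epsilon\le1/2$. With probability
  $\epsilon$, a single outcome is positive, chosen uniformly from the first
  half. Otherwise the outcomes are independent, with probabilities $1/2-\eta$ in
  the first half and $1/2$ in the second, where $(1-\epsilon)\eta=2\epsilon/n$.
  All marginals equal $(1-\epsilon)/2$ and all correlations are $O(\epsilon)$,
  so $\lambda/m=O(\epsilon)$.

  Compare ranking the first half above the second with ranking it below. In the
  first case the expected AUC gains $(n/2)/(n-1)\ge1/2$. In the second case, by
  \eqref{eq:auc}, it loses
  \begin{equation*}
    \frac{n^2\eta}{4}\,\E\left[\frac{1}{(1+n_0')(1+n_1')}\right]=O(\eta),
  \end{equation*}
  where the counts $n_0',n_1'$ omit one outcome from each half. The gap is thus
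  at least $\epsilon/2-O(\epsilon/n)$.
\end{example}

Theorem~\ref{thm:correlation} depends on the reward being linear in the AUC.

\begin{example}
  \label{exm:pairwise}
  Let $n=2^k-1$, and identify $i\in\{1,\ldots,n\}$ with its vector of $k$ binary
  digits. For $a$ uniform on $\{0,1\}^k$, the outcomes $Y_i=a\cdot i\bmod2$ are
  pairwise independent with marginals $1/2$. Suppose $a$ has at least two
  nonzero digits. Then each binary digit of $i$ equals 1 for exactly half of the
  positive outcomes, so their mean index is $n/2$. By \eqref{eq:auc}, the
  identity ranking has AUC below $1/2$, and its reverse has AUC above $1/2$. The
  score $\ind\{\auc>1/2\}$ therefore has a gap of at least $1-2(k+1)2^{-k}$,
  which tends to 1.
\end{example}

\section{Bounds on odds ratios}
\label{sec:odds}

\subsection{A measure of dependence}

Example~\ref{exm:pairwise} suggests measuring the association of each pair
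conditionally on the other outcomes. From now on, $P$ has full support.

\begin{definition}
  The matrix $J(y)$ of \emph{conditional log odds ratios} has zero diagonal, and
  $J_{ij}(y)=D_iD_j\log P(y)$ for $i\ne j$. The \emph{interaction norm} of $P$ is
  $\delta(P)=\max_y\|J(y)\|$.
\end{definition}

Up to scaling, this is the quantity used by \citet{anari2024} to study mixing of
the Gibbs sampler. It vanishes exactly when $P=Q$. It is unchanged by permuting
the outcomes, or by exchanging the labels 0 and 1 of any of them, and it places
no restriction on the marginals. In an autologistic (Ising) model, $J$ is the
constant matrix of interaction parameters.

We will use Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$ for the entrywise
product \citep[section~5.5]{horn1991}. Applied to power series, it gives
\begin{equation}
  \label{eq:schur}
  \bigl\|(e^{A_{ij}}-1)_{ij}\bigr\|\le e^{\|A\|}-1,\qquad
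  \bigl\|(\log(1+A_{ij}))_{ij}\bigr\|\le\frac{\|A\|}{1-\|A\|},
\end{equation}
the latter for $\|A\|<1$.

A common source of dependence is uncertainty about the parameters of a model. In
a logistic model, the interaction norm is bounded by the size of that
uncertainty.

\begin{proposition}
  \label{prop:logistic}
  Given $\beta\in\R^d$, let the outcomes be independent with vector of log odds
  $\eta=X\beta$. Let $\beta$ have density $e^{-\phi}$, where
  $\nabla^2\phi\succeq\Lambda$ everywhere for a positive definite matrix
  $\Lambda$; for instance, $\beta$ may be Gaussian with covariance
  $\Lambda^{-1}$. If $\tau=\|X\Lambda^{-1}X^\top\|\le1/4$, then the predictive
  distribution $P$ satisfies $\delta(P)\le2\tau$.
\end{proposition}
\begin{proof}
  Fix $y$, and take all expectations conditionally on $Y=y$. Let
  $\sigma_i=1-2y_i$ and $\zeta_i=e^{\sigma_i\eta_i}/\E[e^{\sigma_i\eta_i}]$.
  Changing $y_i$ multiplies the likelihood by $e^{\sigma_i\eta_i}$, so for
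  $i\ne j$,
  \begin{equation*}
    \sigma_i\sigma_jJ_{ij}(y)=\log\E[\zeta_i\zeta_j]
    =\log\bigl(1+\Cov(\zeta_i,\zeta_j)\bigr).
  \end{equation*}
  The likelihood is log-concave, so the negative log density of $\beta$ given
  $y$ also has Hessian at least $\Lambda$. The inequality of
  \citet{brascamp1976} then gives
  $\Var(F)\le\E[\nabla F^\top\Lambda^{-1}\nabla F]$ for smooth $F(\beta)$, and
  so
  \begin{equation*}
    \Var\Bigl(\sum_iu_i\zeta_i\Bigr)\le\tau\sum_iu_i^2\,\E[\zeta_i^2]
    \quad\text{for all $u\in\R^n$}.
  \end{equation*}
  Taking a coordinate vector shows that $\E[\zeta_i^2]\le1/(1-\tau)$. Hence the
  covariance matrix of $\zeta$, and also its diagonal part, have eigenvalues in
  $[0,\tau/(1-\tau)]$. Their difference has norm at most $\tau/(1-\tau)$, and
  \eqref{eq:schur} gives $\|J(y)\|\le\tau/(1-2\tau)\le2\tau$.
\end{proof}

\subsection{Comparison with independent outcomes}

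Define the conditional odds of the $i$th outcome, and their discrepancy from the
marginal odds, by
\begin{equation*}
  r_i(y)=\frac{P(y^{i\to1})}{P(y^{i\to0})},\qquad
  h_i=\log r_i-\log\frac{p_i}{1-p_i},\qquad
  \omega_i=e^{h_i}-1 .
\end{equation*}
None of these depends on $y_i$, and $D_jh_i=J_{ij}$. Let $Y\sim P$ and
$Y'\sim Q$ be independent, evaluate these functions at $Y$, and put
\begin{equation*}
  R=\{i:Y_i=0,\ Y_i'=1\},\qquad \xi_i=\omega_i\ind\{i\in R\},\qquad
  N_I=|R\cap I| .
\end{equation*}
Let $\mathcal{G}_i$ be generated by the pairs $(Y_j,Y'_j)$ with $j\ne i$, and
let $q_i=r_i/(1+r_i)=\E[Y_i\mid\mathcal{G}_i]$. Then
\begin{equation}
  \label{eq:unbiased}
  \E[\xi_i\mid\mathcal{G}_i]=p_i(1-q_i)\omega_i=q_i-p_i
  =\E[Y_i-Y_i'\mid\mathcal{G}_i].
\end{equation}
In particular $\E[\xi_i]=0$. Note also that $\E[N_I]=V_I$.

For $0\le t\le1$, form $Z$ from $Y$ by replacing each $Y_i$ with $Y_i'$,
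independently with probability $t$. The purpose of $R$ is that, given $(Y,Y')$,
the elements of $Z$ indexed by $R$ are independent Bernoulli variables with the
\emph{same} parameter $t$, however unequal the $p_i$ may be.

\begin{lemma}
  \label{lem:comparison}
  Let $f$ be ROC-monotone, and for $i\in R$ let
  \begin{equation*}
    g_i(t)=2\sqrt{t(1-t)}\;\E[D_if(Z)\mid Y,Y'] .
  \end{equation*}
  Then $g_i(t)$ is nondecreasing in $i\in R$, $\sum_{i\in R}g_i(t)^2\le1$, and
  \begin{equation}
    \label{eq:comparison}
    \E_P[f]-\E_Q[f]=\int_0^1\E\Bigl[\sum_{i\in R}\omega_ig_i(t)\Bigr]
    \frac{dt}{2\sqrt{t(1-t)}} .
  \end{equation}
\end{lemma}
\begin{proof}
  Given $(Y,Y')$, the $Z_i$ are independent with means $Y_i+t(Y_i'-Y_i)$, and
  $\E[D_if(Z)\mid Y,Y']$ is $\mathcal{G}_i$-measurable. So by
  \eqref{eq:unbiased},
  \begin{equation*}
    -\frac{d}{dt}\E[f(Z)]=\sum_{i=1}^n\E[(Y_i-Y_i')D_if(Z)]
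    =\sum_{i=1}^n\E[\xi_iD_if(Z)],
  \end{equation*}
  and integrating gives \eqref{eq:comparison}.

  For $i<j$ in $R$, write $f_{ab}=\E[f(Z^{i\to a,\,j\to b})\mid Y,Y']$. The
  conditional expectations of $D_if(Z)$ and $D_jf(Z)$ are respectively
  \begin{equation*}
    (1-t)(f_{10}-f_{00})+t(f_{11}-f_{01})\quad\text{and}\quad
    (1-t)(f_{01}-f_{00})+t(f_{11}-f_{10}),
  \end{equation*}
  so that
  \begin{equation}
    \label{eq:increment}
    g_j(t)-g_i(t)=2\sqrt{t(1-t)}\,(f_{01}-f_{10})\ge0 .
  \end{equation}
  Finally, the variables $(Z_i-t)/\sqrt{t(1-t)}$, $i\in R$, are conditionally
  orthonormal, and the coefficients of $2f(Z)-1$ with respect to them are the
  $g_i(t)$. As $|2f-1|\le1$, Bessel's inequality gives $\sum_Rg_i(t)^2\le1$.
\end{proof}

A representation by biased coins with a similar integrable singularity was used
for the uniform distribution by \citet{ivanisvili2020}.

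\subsection{Moment bounds}

It remains to show that $(\omega_i)_{i\in R}$ has a small inner product with
every monotone vector of unit length. We begin with a Poincar\'e inequality. One
for small $\delta(P)$ is given by \citet[Theorem~2]{anari2024}; the form we need
has a short direct proof by the method of \citet{boudou2006}.

\begin{lemma}
  \label{lem:poincare}
  Suppose $\delta(P)\le\log2$. Fix $a\in\{0,1\}^n$, and for $F:\{0,1\}^n\to\R$
  let $\Gamma(F)(y)=\sum_{i:y_i=a_i}(D_iF(y))^2$. Then under $P$,
  \begin{equation*}
    \Var(F)\le\E[\Gamma(F)]\quad\text{and}\quad
    \|F-\E[F]\|_4\le3\|\Gamma(F)\|_2^{1/2}.
  \end{equation*}
\end{lemma}
\begin{proof}
  By exchanging labels, we can assume that every $a_i=1$. Let
  $w_i=y_i-(1-y_i)r_i$ and $\mathcal{L}F=\sum_iw_iD_iF$. For any $H$ we have
  $\E[w_iH]=\E[Y_iD_iH]$, and hence
  \begin{equation*}
    \E[H\,\mathcal{L}F]=\sum_i\E[Y_i\,D_iH\,D_iF].
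  \end{equation*}
  Thus $\mathcal{L}$ is self-adjoint and nonnegative on $L^2(P)$, its kernel
  consists of the constants, and $\E[F\mathcal{L}F]=\E[\Gamma(F)]$.

  Write $u_i=D_iF$ and $x_i=(1-y_i)r_iu_i$, so that
  $w_i^2u_i^2=y_iu_i^2+x_i^2$. For $i\ne j$, take $y$ with $y_i=y_j=0$, and let
  $d=D_iD_jF(y)$. The four points that agree with $y$ outside $\{i,j\}$
  contribute to $\E[w_iw_ju_iu_j]$ the amount
  \begin{multline*}
    P(y)r_ir_j\bigl[u_iu_j+e^{J_{ij}}
    \{(u_i+d)(u_j+d)-u_i(u_j+d)-(u_i+d)u_j\}\bigr]\\
    =P(y)\bigl[r_ir_je^{J_{ij}}d^2-(e^{J_{ij}}-1)x_ix_j\bigr],
  \end{multline*}
  with all functions evaluated at $y$. Summing,
  \begin{equation*}
    \E[(\mathcal{L}F)^2]\ge\E[F\mathcal{L}F]
    +\E\Bigl[\sum_ix_i^2-\sum_{i,j}(e^{J_{ij}}-1)x_ix_j\Bigr].
  \end{equation*}
  The last term is nonnegative by \eqref{eq:schur}. Every nonzero eigenvalue of
  $\mathcal{L}$ is therefore at least 1, which proves the first inequality.

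  For the second, assume $\E[F]=0$. From $|D_i(F^2)|\le2|F||D_iF|+(D_iF)^2$ we
  get $\Gamma(F^2)\le8F^2\Gamma(F)+2\Gamma(F)^2$. Applying the first inequality
  to $F$ and to $F^2$ yields
  \begin{equation*}
    \|F\|_4^4\le8\|F\|_4^2\|\Gamma(F)\|_2+3\|\Gamma(F)\|_2^2,
  \end{equation*}
  which implies $\|F\|_4^2\le9\|\Gamma(F)\|_2$.
\end{proof}

In the next two lemmas we assume that $0<\delta=\delta(P)\le1/64$. For an
interval $I$ of indices, let $M_I$ be the maximum of $|\sum_{i\in I'}\xi_i|$
over all subintervals $I'$ of $I$.

\begin{lemma}
  \label{lem:moments}
  For every interval $I$,
  \begin{equation*}
    \|M_I\|_4\le C\delta\sqrt{1+V_I}\quad\text{and}\quad
    \|N_I-V_I\|_4\le C\sqrt{1+V_I}.
  \end{equation*}
\end{lemma}
\begin{proof}
  \emph{Step 1: a single outcome.} We use the argument of \citet{aida1994}. Fix
  $i$, and let $H=(h_i-\E[h_i])/\delta$, so that $\sum_j(D_jH)^2\le1$
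  everywhere. For $|x|\le1/2$, the mean value theorem gives
  $\Gamma(e^{xH/2})\le\frac14x^2e^{|x|}e^{xH}\le\frac12x^2e^{xH}$. By
  Lemma~\ref{lem:poincare},
  \begin{equation*}
    \E[e^{xH}]\le(1-x^2/2)^{-1}\,\E[e^{xH/2}]^2 .
  \end{equation*}
  Iterating, and using $\E[H]=0$, gives
  $\E[e^{xH}]\le\prod_{k\ge0}(1-4^{-k}x^2/2)^{-2^k}\le C$. Hence
  $\E[e^{|H|/2}]\le C$.

  If $p_i\le1/2$, the identity $\E[e^{h_i}\mid Y_i=0]=1$ shows that
  $-\E[h_i]=\log\E[e^{\delta H}\mid Y_i=0]$. The conditioning event has
  probability at least $1/2$, so this quantity is at most $\log(1+C\delta)$, and
  by Jensen's inequality it is at least $-C\delta$. If $p_i>1/2$, we use
  $\E[e^{-h_i}\mid Y_i=1]=1$ in the same way. In both cases
  $|\E[h_i]|\le C\delta$. Setting $U_i=\exp\{|h_i|/(16\delta)\}\ge1$, we
  conclude that
  \begin{equation}
    \label{eq:U}
    \E[U_i^8]\le C,\qquad e^{2|h_i|}\le U_i,\qquad
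    \omega_i^2\le C\delta^2U_i,
  \end{equation}
  where the last two bounds use $\delta\le1/64$. Changing one element of $Y$
  changes $U_i$ by a factor of at most $e^{1/16}$.

  \emph{Step 2: sums of absolute values.} Let $a_i$ be the less probable value
  of $Y_i$ (either value if $p_i=1/2$), and let $A_i$ indicate that at least one
  of $Y_i,Y_i'$ equals $a_i$. Then $A_i=1$ whenever $i\in R$. The marginal odds
  of $a_i$ are at most $4v_i$, and its marginal probability is at most $2v_i$,
  so
  \begin{equation}
    \label{eq:A}
    \E[A_i\mid\mathcal{G}_i]\le4v_ie^{|h_i|}+2v_i\le6v_iU_i .
  \end{equation}
  Put $B_I=\sum_{i\in I}A_iU_i$. Consider one term in the expansion of $B_I^4$,
  and let $S$ be its set of distinct indices. Given all the pairs $(Y_j,Y_j')$
  with $j\notin S$, each $U_i$ is determined up to a factor $e^{1/4}$. Applying
  \eqref{eq:A} to each $i\in S$ in turn therefore bounds the expectation of the
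  term by $C\prod_{i\in S}v_i$ times the expectation of a product of at most
  eight of the $U_i$. The latter is at most $C$, by \eqref{eq:U} and H\"older's
  inequality. Thus
  \begin{equation}
    \label{eq:abs}
    \|B_I\|_4\le C(1+V_I),\quad\text{and so}\quad
    \Bigl\|\sum_{i\in I}|\xi_i|\Bigr\|_4\le C\delta(1+V_I).
  \end{equation}

  \emph{Step 3: signed sums.} The $2n$ variables $(Y,Y')$ also have interaction
  norm $\delta$. We apply Lemma~\ref{lem:poincare} to them, using the value
  $a_i$ for both $Y_i$ and $Y_i'$, with $F=\sum_{i\in I}\xi_i$. Changing $Y_j$
  or $Y_j'$ changes $\xi_j$ by at most $|\omega_j|$. Changing $Y_j'$ affects no
  other term, while changing $Y_j$ adds to the other terms a total of
  \begin{equation*}
    \sum_{i\in I\cap R}e^{h_i}(e^{\sigma_jJ_{ij}}-1),\qquad\sigma_j=1-2Y_j .
  \end{equation*}
  The matrix $(\sigma_jJ_{ij})$ has norm at most $\delta$, so by
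  \eqref{eq:schur} the matrix $(e^{\sigma_jJ_{ij}}-1)$ has norm at most
  $2\delta$. Changes at $j$ count towards $\Gamma$ only if $A_j=1$, and
  therefore
  \begin{equation*}
    \Gamma(F)\le3\sum_{j\in I}A_j\omega_j^2
    +8\delta^2\sum_{i\in I\cap R}e^{2h_i}\le C\delta^2B_I .
  \end{equation*}
  As $\E[F]=0$, Lemma~\ref{lem:poincare} and \eqref{eq:abs} give
  \begin{equation}
    \label{eq:signed}
    \Bigl\|\sum_{i\in I}\xi_i\Bigr\|_4\le C\delta\sqrt{1+V_I}.
  \end{equation}
  Similarly $\Gamma(N_I)\le2B_I$, which gives the claim for $N_I$.

  \emph{Step 4: the maximum.} Divide $I$ into $L\le1+V_I$ consecutive cells,
  each with $\sum v_i\le2$. A subinterval of $I$ consists of at most two partial
  cells and a run of whole cells. The run splits into aligned dyadic runs, with
  at most two of each length $2^l\le L$. There are at most $L2^{-l}$ aligned
  runs of length $2^l$ in all. Bounding the fourth power of a maximum by the sum
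  of the fourth powers, with \eqref{eq:abs} for partial cells and
  \eqref{eq:signed} for runs, we obtain
  \begin{equation*}
    \|M_I\|_4\le C\delta L^{1/4}
    +C\delta\sum_{l:\,1\le2^l\le L}(L2^{-l})^{1/4}2^{l/2}\le C\delta\sqrt L .
    \qedhere
  \end{equation*}
\end{proof}

\begin{lemma}
  \label{lem:monotone}
  Let $(g_i)_{i\in R}$ be any function of $(Y,Y')$ that is nondecreasing in $i$
  and satisfies $\sum_{i\in R}g_i^2\le1$. Let $g_*=\max_{i\in R}|g_i|$, with
  $g_*=0$ if $R$ is empty. Then for every $u\ge1$,
  \begin{equation*}
    \E\Bigl|\sum_{i\in R}\omega_ig_i\Bigr|
    \le C\delta\Bigl(\sqrt{\log(2+V/u)}+\sqrt u\,\|g_*\|_2\Bigr).
  \end{equation*}
\end{lemma}
\begin{proof}
  The positive part of $g$ is nondecreasing, and the negative part becomes so on
  reversing the order of the indices. We may therefore assume that $g\ge0$.

  Let $T_i=\sum_{j\ge i}v_j$, and let $K\ge0$ be the least integer with
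  $2^K\ge V$. Partition the indices into the intervals
  \begin{equation*}
    I_0=\{i:T_i\le1\},\qquad I_k=\{i:2^{k-1}<T_i\le2^k\},\quad1\le k\le K .
  \end{equation*}
  Then $V_{I_k}\le2^k$ for all $k$. Since every $v_i\le1/4$, we also have
  $V_{I_k}\ge2^{k-2}$ for $k<K$. Abbreviate $M_{I_k}$ and $N_{I_k}$ to $M_k$ and
  $N_k$, and let $\gamma_k$ be the largest value of $g$ on $R\cap I_k$, or 0 if
  this set is empty. Summation by parts gives
  \begin{equation*}
    \Bigl|\sum_{i\in R}\omega_ig_i\Bigr|\le\sum_{k=0}^K\gamma_kM_k .
  \end{equation*}
  By Lemma~\ref{lem:moments}, the terms with $2^k\le u$ have total expectation
  at most $C\delta\sqrt u\,\|g_*\|_2$.

  The remaining terms have $k\ge1$. The interval $I_{k-1}$ lies above $I_k$, so
  $g\ge\gamma_k$ on $R\cap I_{k-1}$, and hence
  $\sum_{k\ge1}\gamma_k^2(1+N_{k-1})\le2$. By the Cauchy--Schwarz and Jensen
  inequalities,
  \begin{equation*}
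    \E\Bigl[\sum_{k:\,2^k>u}\gamma_kM_k\Bigr]
    \le\Bigl(2\sum_{k:\,2^k>u}\E\Bigl[\frac{M_k^2}{1+N_{k-1}}\Bigr]\Bigr)^{1/2}.
  \end{equation*}
  Lemma~\ref{lem:moments} and Markov's inequality show that $N_{k-1}$ is less
  than half its mean with probability at most $C4^{-k}$. Hence
  $\E[(1+N_{k-1})^{-2}]\le C4^{-k}$, and
  \begin{equation*}
    \E\Bigl[\frac{M_k^2}{1+N_{k-1}}\Bigr]
    \le\|M_k\|_4^2\,\bigl\|(1+N_{k-1})^{-1}\bigr\|_2\le C\delta^2 .
  \end{equation*}
  There are at most $C\log(2+V/u)$ such terms.
\end{proof}

\subsection{The dependence threshold}

We can now prove the main theorem.

\begin{theorem}
  \label{thm:main}
  There is an absolute constant $C$ such that, for every $n$, every distribution
  $P$ of full support on $\{0,1\}^n$ and every ROC-monotone $f$,
  \begin{equation}
    \label{eq:main}
    \bigl|\E_P[f]-\E_Q[f]\bigr|\le C\,\delta(P)\sqrt{\log(2+V)} .
  \end{equation}
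  Consequently, every ROC-monotone scoring function $s$ satisfies
  \begin{equation*}
    \gap(s,P)\le2C\,\delta(P)\sqrt{\log(2+V)} .
  \end{equation*}
\end{theorem}
\begin{proof}
  If $\delta(P)=0$ then $P=Q$, and if $\delta(P)>1/64$ then \eqref{eq:main} is
  trivial for large enough $C$. Otherwise, apply Lemma~\ref{lem:monotone} with
  $u=1$ to the integrand of \eqref{eq:comparison}, noting that $g_*\le1$. Since
  $\{t(1-t)\}^{-1/2}$ is integrable, \eqref{eq:main} follows.

  For any ranking $\pi$, the distribution of $Y_\pi$ has the same interaction
  norm and the same $V$ as $P$. So replacing $P$ by $Q$ changes the expected
  score of each ranking by at most the right side of \eqref{eq:main}. Under $Q$
  the gap is zero, by Proposition~\ref{prop:indep}.
\end{proof}

Since $V\le n/4$, the gap is at most $C\delta(P)\sqrt{\log n}$ for $n\ge2$.
Since $V\le\E[n_1(Y)]$, the bound does not grow with $n$ if the expected number
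of positive outcomes is bounded. In the logistic model of
Proposition~\ref{prop:logistic} the gap is at most $C\tau\sqrt{\log(2+V)}$,
whatever the number of parameters. In contrast to the latent variable condition
of \citet{byrne2016}, different values of $\beta$ may order the outcomes
differently.

The next result shows that the logarithm is necessary, even when each outcome
depends on at most one other. Such dependence alters the variance of the number
of positives above a cutoff, and a score can accumulate this small effect over
about $\log n$ cutoffs.

\begin{theorem}
  \label{thm:sharp}
  For $n\ge4$ and $0<\delta\le1$, let $G(n,\delta)$ be the supremum of
  $\gap(s,P)$ over all ROC-monotone $s$ and all $P$ with $\delta(P)\le\delta$.
  Then
  \begin{equation*}
    c\min\bigl\{1,\delta\sqrt{\log n}\bigr\}\le G(n,\delta)
    \le C\min\bigl\{1,\delta\sqrt{\log n}\bigr\},
  \end{equation*}
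  and moreover $G(n,\delta)\ge1-C/(\delta^2\log n)$.
\end{theorem}
\begin{proof}
  The upper bound is Theorem~\ref{thm:main}. For the lower bounds, let
  $L=\lfloor n/4\rfloor$ and let all marginals be $1/2$. Take $L$ independent
  pairs of outcomes, the members of each pair agreeing with probability $q$, and
  let the other $n-2L$ outcomes be independent of these and of each other. For
  $1/2\le q\le1/2+\delta/10$, the interaction norm is
  $2\log\{q/(1-q)\}\le\delta$.

  Group the top $2L$ positions into consecutive pairs, numbered from the top,
  and let $x_j\in\{-1,0,1\}$ be one less than the number of positives in the
  $j$th pair. If the ranking puts the dependent pairs in these positions, the
  $x_j$ are independent and equal each of $\pm1$ with probability $q/2$; write
  $\E_q$ for expectation under this law. If it puts independent outcomes there,
  the law is the same with $q=1/2$. Both rankings are honest, so an ROC-monotone
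  score $F(x)$ has gap at least $\E_q[F]-\E_{1/2}[F]$.

  The choice $F=\ind\{x_1=1\}$ gives a gap of at least $\delta/20$. After
  adjusting the constants, we may therefore assume that
  $K=\lfloor\log_2L\rfloor$ exceeds any given absolute constant; then $K$ is of
  order $\log n$. Define
  \begin{equation*}
    S_k=2^{-k/2}\sum_{j\le2^k}x_j,\qquad T=\sum_{k=1}^K\psi(S_k),\qquad
    \psi(z)=\log(1+e^z).
  \end{equation*}
  Moving a positive outcome upwards cannot decrease any $S_k$, so every
  nondecreasing $[0,1]$-valued function of $T$ is ROC-monotone. As
  $0\le\psi'\le1$, changing $x_j$ changes $T$ by at most $b_j$, where
  $b_j=Cj^{-1/2}$ for $j\le2^K$ and $b_j=0$ otherwise. Thus $\sum_jb_j^2\le CK$,
  and the Efron--Stein inequality gives $\Var_q(T)\le CK$.

  For any function $F$,
  \begin{equation*}
    \frac{d}{dq}\E_q[F]=\tfrac12\E_q[\Delta F],\qquad
    \Delta F(x)=\sum_j\bigl\{F(x^{j\to1})+F(x^{j\to-1})-2F(x^{j\to0})\bigr\}.
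  \end{equation*}
  Now $\Delta\psi(S_k)$ is a sum of $2^k$ second differences of step $2^{-k/2}$,
  and so is an average of values of $\psi''$ at points within distance 2 of
  $S_k$. Since $\psi''$ is continuous and $0<\psi''\le1/4$,
  \begin{equation}
    \label{eq:laplace}
    c\sum_{k=1}^K\ind\{|S_k|\le2\}\le\Delta T\le K/4 .
  \end{equation}
  By Chebyshev's inequality each of these events has probability at least $3/4$,
  and hence $cK\le\frac{d}{dq}\E_q[T]\le K/8$.

  At $q=1/2+\delta/10$, the mean of $T$ therefore exceeds $\E_{1/2}[T]$ by at
  least $c\delta K$. Let $F$ indicate that $T$ exceeds the midpoint of the two
  means. Chebyshev's inequality gives a gap of at least $1-C/(\delta^2K)$, which
  is the last claim.

  For the remaining bound, let $F=\psi'(\bar T)$, where
  $\bar T=(T-\E_{1/2}[T])/\sqrt K$. The function $\psi'$ increases from 0 to 1
  and has bounded second derivative, so a Taylor expansion about $\bar T(x)$
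  gives
  \begin{equation*}
    \Delta F\ge\psi''(\bar T)\frac{\Delta T}{\sqrt K}-\frac CK\sum_jb_j^2
    \ge\psi''(\bar T)\frac{\Delta T}{\sqrt K}-C .
  \end{equation*}
  While $0\le q-1/2\le K^{-1/2}$, the mean and variance of $\bar T$ are bounded,
  so $|\bar T|\le C$ with probability at least $3/4$. For each $k$, this event
  and $\{|S_k|\le2\}$ then hold together with probability at least $1/2$. By
  \eqref{eq:laplace}, $\frac{d}{dq}\E_q[F]\ge c\sqrt K-C\ge\frac12c\sqrt K$ for
  large $K$. Integrating up to $q=1/2+\min\{\delta/10,K^{-1/2}\}$ completes the
  proof.
\end{proof}

In particular, $G(n,\delta_n)\to0$ if and only if $\delta_n\sqrt{\log n}\to0$.
In the model just used, counting the pairs that agree distinguishes $P$ from $Q$
with vanishing error once $\delta_n\sqrt n\to\infty$. Between these two scales
the dependence is evident from the outcomes, but no ROC-monotone score allows a
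forecaster to gain appreciably from it.

\section{The distribution of the AUC}
\label{sec:auc-law}

The scores in Theorem~\ref{thm:sharp} give great weight to the first few
positions. The AUC does not, and this leads to a better bound.

\begin{theorem}
  \label{thm:auc-law}
  Let $P$ have full support, and let $s=\varphi(\auc)$ for any nondecreasing
  $\varphi:[0,1]\to[0,1]$. Then
  \begin{equation*}
    \gap(s,P)\le C\,\delta(P)\sqrt{\log(n/V)} .
  \end{equation*}
\end{theorem}
\begin{proof}
  As in Theorem~\ref{thm:main}, it suffices to prove this bound for
  $|\E_P[f]-\E_Q[f]|$, where $s(y,\pi)=f(y_\pi)$, and we may assume
  $0<\delta(P)\le1/64$. Since $\varphi=\int_0^1\ind\{\varphi>x\}\,dx$, we may
  also assume that $\varphi$ takes only the values 0 and 1. By \eqref{eq:auc},
  there is then a function $\theta$ such that
  \begin{equation*}
    f(z)=\ind\Bigl\{\sum_kkz_k\ge\theta(n_1(z))\Bigr\}.
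  \end{equation*}

  Fix $0<t<1$, condition on $(Y,Y')$, and let $g=g(t)$ be as in
  Lemma~\ref{lem:comparison}. Suppose first that $N=|R|\ge4$, and let $i<j$ be
  the least and greatest elements of $R$. Let $W=\sum_{k\ne i,j}kZ_k$ and
  $\theta_0=\theta(1+\sum_{k\ne i,j}Z_k)$. The difference $f_{01}-f_{10}$ in
  \eqref{eq:increment} is the probability that $\theta_0-j\le W<\theta_0-i$.

  Let $l=\lfloor N/2\rfloor-1$. Among the other elements of $R$, in increasing
  order, pair the $k$th with the $(k+l)$th for $k=1,\ldots,l$. The number $L$ of
  pairs on which $Z$ has exactly one 1 is binomial with parameters $l$ and
  $2t(1-t)$. Condition further on the sum of $Z$ over each pair, and on its
  unpaired elements. Then $\theta_0$ is fixed, and $W$ is a constant plus a
  combination of $L$ independent fair bits, with coefficients at least $l$. The
  bit patterns that put $W$ in a given half-open interval of length $l$ form an
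  antichain. As in \citet{erdos1945}, Sperner's theorem bounds their probability
  by $\binom{L}{\lfloor L/2\rfloor}2^{-L}\le(1+L)^{-1/2}$. At most $2n/l$ such
  intervals cover $[\theta_0-j,\theta_0-i)$, and the binomial distribution
  satisfies $\E[(1+L)^{-1}]\le1/\{2t(1-t)l\}$. Therefore
  \begin{equation*}
    g_j-g_i\le2\sqrt{t(1-t)}\;\frac{2n}{l}\;\frac{1}{\sqrt{2t(1-t)l}}
    \le CnN^{-3/2}.
  \end{equation*}
  As $g$ is monotone, and some element satisfies
  $|g_k|\le N^{-1/2}\le nN^{-3/2}$, it follows that $g_*\le CnN^{-3/2}$. This
  also holds for $1\le N\le3$, because $g_*\le1$.

  Now take $u=\max\{1,V^3/n^2\}$ in Lemma~\ref{lem:monotone}. If $u=1$, then
  $\sqrt u\,\|g_*\|_2\le1$. If $u>1$, then $V>1$, and by Lemma~\ref{lem:moments}
  the event $N<V/2$ has probability at most $C/V^2$. Hence
  $\|g_*\|_2\le CnV^{-3/2}+C/V\le CnV^{-3/2}$, and again
  $\sqrt u\,\|g_*\|_2\le C$. Finally, $V/u\le(n/V)^2$ and $n/V\ge4$, so
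  substituting into \eqref{eq:comparison} gives the result.
\end{proof}

Suppose the marginals are bounded away from 0 and 1, or more generally that
$V/n$ is bounded below. Then for every honest $\pi_*$, every $\pi$ and every
benchmark $x$,
\begin{equation*}
  P[\auc(Y,\pi)>x]\le P[\auc(Y,\pi_*)>x]+O(\delta(P)),
\end{equation*}
uniformly in $n$. The order of the error is the best possible.

\begin{example}
  Take $n/2$ independent pairs of outcomes with marginals $1/2$ and log odds
  ratio $\delta\in(0,1]$, so that the correlation within a pair is
  $\rho=\tanh(\delta/4)$. By \eqref{eq:auc} and the Lindeberg central limit
  theorem, $\sqrt{3n}\,(\auc-1/2)$ is asymptotically $N(0,1+\rho)$ if partners
  are placed next to each other. It is asymptotically $N(0,1-\rho)$ if they are
  placed in positions $k$ and $n+1-k$. For the score
  $s=\ind\{\auc>1/2+1/\sqrt{3n}\}$ we therefore have
  \begin{equation*}
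    \liminf_{n\to\infty}\gap(s,P)\ge
    \Phi\bigl((1-\rho)^{-1/2}\bigr)-\Phi\bigl((1+\rho)^{-1/2}\bigr)\ge c\delta,
  \end{equation*}
  where $\Phi$ is the standard normal distribution function.
\end{example}

\section{Discussion}
\label{sec:discussion}

The amount of dependence that rank scoring tolerates depends on how the score is
used. For a forecaster who maximises the expected AUC, it is enough that the
largest eigenvalue of the correlation matrix be small compared with the expected
size of each class. For an arbitrary utility of the AUC no condition on
correlations is enough, but $\delta\to0$ is, provided the marginals are not
extreme. For all ROC-monotone scores together, the necessary and sufficient
condition is $\delta\sqrt{\log n}\to0$. Inequality \eqref{eq:main} also has a
use outside forecasting: it bounds the effect of dependence on the size and
power of every one-sided rank test whose rejection region is ROC-monotone.

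The results determine orders of magnitude. We have not tried to optimise the
constants in Theorems~\ref{thm:main} and~\ref{thm:auc-law}, and those given by
the proofs are too large for numerical use. We also do not know whether the
factor $\sqrt{\log(n/V)}$ in Theorem~\ref{thm:auc-law} is needed for extreme
marginals.

Finally, the interaction norm is a maximum over all configurations, and for rare
outcomes an odds ratio can be large even though the corresponding correlation is
small. Lemma~\ref{lem:comparison} requires no bound on the interaction norm, so
it may be a starting point for sharp results in terms of average odds ratios, or
of conditional correlations.

\end{document}
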